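\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\hg}{\hat{\gamma}_N}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\xas}{\Xi_{A,\mathrm{s}}}
\newcommand{\xad}{\Xi_{A,\mathrm{DPP}}}
\newcommand{\OP}{\mathcal{O}_P}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{\bf Variance reduction for determinantal minibatches\\ by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bardenet, Ghosh and Lin used orthogonal polynomials to build two determinantal gradient estimators, one smoothed and one discrete, with variance of order $p^{-(1+1/d)}$ for batchsize $p$ in dimension $d$. We derive this rate from a dimension count: multiplication by a coordinate maps all but $\mathcal O(p^{1-1/d})$ of the first $p$ monomials back into their span. The argument uses no Christoffel--Darboux formula, recurrence relation or asymptotics. It proves the theorem on the smoothed estimator for every batchsize and every reference density, with an explicit constant. Since it holds for any measure, it also applies to the dataset directly, without a comparison to a continuous process. For the discrete estimator, one application of the Cauchy--Schwarz inequality then gives the same rate plus an explicit remainder, which we estimate.
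\end{abstract}

\section{Introduction}
\label{s:intro}
Suppose that we run stochastic gradient descent (SGD) on an empirical risk, so that each step requires an estimate of
\begin{equation}
\label{e:gradient}
\Xi_N=\frac1N\sum_{i=1}^N \nabla_\theta\mathcal L(z_i,\theta),\qquad z_1,\dots,z_N\in\R^d.
\end{equation}
Averaging $p$ uniformly chosen terms gives a variance of order $1/p$. Bardenet, Ghosh and Lin \cite{BGL21} drew the minibatch instead from a determinantal point process (DPP) built on polynomials. Their main result is that, under a Lipschitz assumption, the variance becomes $\OP(p^{-(1+1/d)})$. For their smoothed estimator $\xas$, this is \cite[Proposition 4]{BGL21}. For their discrete estimator $\xad$, the rate is derived up to additive remainders in \cite[Appendix S3.2]{BGL21}, from a spectral approximation that is argued informally there.

Our contribution is a short proof that serves both estimators. We recover \cite[Proposition 4]{BGL21} in full, and without the hypothesis that the reference density is a product of Nevai-class factors. For $\xad$, we prove a deterministic inequality that sharpens the bound of \cite{BGL21} for any given spectral approximation error; see Theorem~\ref{t:main}. We then estimate that error in Section~\ref{s:saturation}. This last step needs a condition on supports which is missing from \cite{BGL21}, and we explain there what it changes.

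The idea is that the variance of a linear statistic of a projection DPP can be computed in \emph{any} orthonormal basis of the range of the kernel. Earlier proofs use the orthogonal polynomials, and so need information about them. We choose a different basis for each coordinate, one in which most terms vanish and the others are at most $1$.

\paragraph{Notation.}
Let $Q=[-1,1]^d$. The dataset $\D=\{z_1,\dots,z_N\}$ is an i.i.d.\ sample from a density $\gamma$ that is bounded away from zero on its support $\cD\subset Q$, and $\hg$ is its empirical measure. We fix $\theta$ and write $g=\nabla_\theta\mathcal L(\cdot,\theta)$. Norms of vectors and Lipschitz constants are Euclidean. The variance of a random vector is $\var Y=\E\|Y-\E Y\|^2$, so that $\sqrt{\var}$ is a seminorm. For a finite set $A$, we write $A(f)=\sum_{x\in A}f(x)$. The symbol $\OP$ refers to the randomness of $\D$, and the batchsize $p\le N$ may depend on $N$.

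\section{Background and related work}
\label{s:related}

\paragraph{Gradient variance in SGD.}
For smooth and strongly convex losses, the leading term in the mean square error bound of \cite[Theorem 1]{BaMo11} is proportional to the variance of the gradient estimator at the optimum. This is the motivation of \cite{BGL21}. The same variance also controls the size of determinantal coresets \cite{BGST24}.

\paragraph{Fluctuations of polynomial ensembles.}
When $d=1$, the Christoffel--Darboux formula shows that Lipschitz statistics have bounded variance; see \cite[Proposition 4.4]{BrDu14}, or \cite[Section 4]{Har18}, where the argument is attributed to Pastur and Shcherbina. For $d>1$, Bardenet and Hardy \cite{BaHa20} work with recurrence coefficients of product measures. We borrow their reduction from Lipschitz functions to coordinates \cite[Section 5.4]{BaHa20}. The proof in \cite{BGL21} takes $p$ to be a $d$-th power, factorizes the kernel, and applies the Christoffel--Darboux formula to each factor. For other batchsizes it refers to a counting lemma of \cite{BaHa20}.

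We replace these steps by bounding a squared Hilbert--Schmidt norm by a rank times a squared operator norm. This device is not ours. It is familiar from the theory of finite sections of operators \cite{Arv94}, and Finski \cite[Section 2.4]{Fin25} uses an argument of this type to bound the off-diagonal mass of Bergman kernels of general measures. That is the closest precedent we know for Proposition~\ref{p:count}.

\paragraph{From the continuum to the dataset.}
Polynomial ensembles on a dataset appear in \cite{TrBaAm19}. Their variance has been studied by comparison with a continuous DPP, first in \cite{BGL21}, then through the discrete-to-continuous limits of Jaquard and Keriven \cite{JaKe26} and the variance transfer theorems of Tran, Gupta, Bardenet and Ghosh \cite{TGBG26}. The last two works cover general kernels and rely on concentration inequalities. As in \cite[Section 3]{TGBG26}, we view the discrete kernel as the projection onto the span of the reweighted features. For polynomial features, we shall see that no variance transfer is needed. In a different direction, \cite{TGG26} bounds the variance of DPPs built on diffusion operators by counting eigenvalues.

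\section{Projection DPPs, and the two estimators}
\label{s:estimators}
We recall three formulas on projection DPPs, and then the constructions of \cite[Section 3]{BGL21}.

\subsection{Projection DPPs: three formulas for the variance}
Let $\mu$ be a probability measure on a Borel set $\mathcal X\subset Q$, and let $V\subset L^2(\mu)$ be a subspace with orthonormal basis $u_1,\dots,u_n$. The kernel $H(x,y)=\sum_k u_k(x)u_k(y)$ of the orthogonal projection onto $V$ does not depend on the basis. We write $A\sim\mathrm{DPP}(V,\mu)$ if $A=\{x_1,\dots,x_n\}$ is drawn from the density $\det[H(x_i,x_\ell)]/n!$ with respect to $\mu^{\otimes n}$. We only use that the first two correlation functions of $A$ are $H(x,x)$ and $H(x,x)H(y,y)-H(x,y)^2$; see \cite{HKPV06}. The following consequences are standard.

\begin{proposition}
\label{p:variance}
Let $A\sim\mathrm{DPP}(V,\mu)$ and let $f$ be a bounded vector-valued Borel function. Then
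\begin{align}
\var A(f)&=\frac12\iint\|f(x)-f(y)\|^2H(x,y)^2\dd\mu(x)\dd\mu(y),\label{e:sym}\\
\var A(f)&\le\int\|f(x)\|^2H(x,x)\dd\mu(x).\label{e:crude}
\end{align}
If $f$ is scalar, then for every orthonormal basis $(u_k)$ of $V$,
\begin{equation}
\label{e:dist}
\var A(f)=\sum_{k}\dist_{L^2(\mu)}(fu_k,V)^2 .
\end{equation}
\end{proposition}

\begin{proof}
By summing over components, we may assume that $f$ is scalar. The correlation functions give
\[
\var A(f)=\int f(x)^2H(x,x)\dd\mu(x)-\iint f(x)f(y)H(x,y)^2\dd\mu(x)\dd\mu(y).
\]
Since $\int H(x,y)^2\dd\mu(y)=H(x,x)$, this is \eqref{e:sym}. The right-hand side also equals $\sum_k\|fu_k\|_{L^2(\mu)}^2-\sum_{k,\ell}\langle fu_k,u_\ell\rangle^2$, which gives \eqref{e:crude} and, by Pythagoras, \eqref{e:dist}.
\end{proof}

\subsection{The polynomial space}
\label{s:poly}
As in \cite{BaHa20,BGL21}, order the monomials $x^\alpha$ by $\max_j\alpha_j$, and break ties lexicographically. Let $\Lambda$ be the set of the first $p$ exponents, and $\Pi=\mathrm{span}\{x^\alpha:\alpha\in\Lambda\}$. We use two properties of $\Lambda$. It is downward closed for the coordinatewise order, and it lies in $\{0,\dots,m-1\}^d$ with $m=\lceil p^{1/d}\rceil$.\footnote{If one grades by total degree instead, both properties hold with $m=\lceil (d!\,p)^{1/d}\rceil$, and only constants change.} Set
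\[
b_p=d\,m^{d-1}\le d\,2^{d-1}p^{1-1/d}.
\]
Let $q$ be any probability density on $Q$. Let $\phi_1=1,\phi_2,\dots,\phi_p$ be an orthonormal basis of $\Pi$ in $L^2(q)$, and $K_q(x,y)=\sum_k\phi_k(x)\phi_k(y)$. The process $\mathrm{DPP}(\Pi,q)$ is the multivariate orthogonal polynomial ensemble of $q$.

\subsection{The smoothed estimator: a sample in the continuum}
Given a smoothing kernel $k$ of integral $1$ and a bandwidth $h>0$, put
\[
\tg(z)=\frac1{Nh^d}\sum_{i=1}^Nk\Big(\frac{z-z_i}h\Big),\qquad
\hat g(z)=\frac1{Nh^d}\sum_{i=1}^Ng(z_i)\,k\Big(\frac{z-z_i}h\Big).
\]
The smoothed estimator is
\[
\xas=\sum_{z\in A}\frac{\hat g(z)}{q(z)K_q(z,z)},\qquad A\sim\mathrm{DPP}(\Pi,q).
\]

\subsection{The discrete estimator: a saturated kernel on the data}
\label{s:discrete}
For this estimator, assume that $q>0$ on $\cD$, that $k\ge0$ and that $k(0)>0$. The weight $w=\sqrt{q/\tg}$ is then finite and positive on $\D$. Consider the operator on $L^2(\hg)$ with kernel
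\[
K(x,y)=w(x)K_q(x,y)w(y)=\sum_{k=1}^p(w\phi_k)(x)\,(w\phi_k)(y),\qquad x,y\in\D.
\]
The saturated kernel $\tK$ of \cite{BGL21} is obtained by setting the $p$ largest eigenvalues to $1$ and the others to $0$.

The operator $K$ is positive semidefinite, and its range is $w\Pi=\{wP:P\in\Pi\}$. This space has dimension $p$ almost surely, because $\det[z_i^\alpha]_{i\le p,\,\alpha\in\Lambda}$ is a nonzero polynomial in $z_1,\dots,z_p$. Hence there are $\lambda_1,\dots,\lambda_p>0$ and an orthonormal basis $(v_k)$ of $w\Pi$ in $L^2(\hg)$ such that
\begin{equation}
\label{e:spectral}
K(x,y)=\sum_{k=1}^p\lambda_kv_k(x)v_k(y),\qquad \tK(x,y)=\sum_{k=1}^pv_k(x)v_k(y).
\end{equation}
In particular, $\tK$ is exactly the projection onto $w\Pi$. The discrete estimator is
\[
\xad=\sum_{z\in A}\frac{g(z)}{\tK(z,z)},\qquad A\sim\mathrm{DPP}(w\Pi,\hg),
\]
and its conditional mean is $\int g\dd\hg=\Xi_N$. We measure the effect of saturation by $\delta\geq 0$, where
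\begin{equation}
\label{e:delta}
\delta^2=\sum_{k=1}^p(\lambda_k-1)^2=\frac1{N^2}\sum_{i,j=1}^N\big(K(z_i,z_j)-\tK(z_i,z_j)\big)^2 .
\end{equation}

\section{Analysis of the fluctuations}
\label{s:analysis}
We state the regularity assumptions in Section~\ref{s:regularity}, prove the variance bounds in Section~\ref{s:fluctuations}, and estimate $\delta$ in Section~\ref{s:saturation}.

\subsection{The regularity assumptions}
\label{s:regularity}
Define the normalized gradients
\[
F_{\mathrm s}(z)=\frac{p\,\hat g(z)}{q(z)K_q(z,z)},\qquad F(z)=\frac{p\,g(z)\,\tg(z)}{q(z)K_q(z,z)}.
\]
Let $L_{\mathrm s}$ be the Lipschitz constant of $F_{\mathrm s}$ on $\{q>0\}$, let $L$ be that of $F$ on $\cD$, and let $B=\sup_{\cD}\|F\|$. Under the assumptions of \cite[Section 4.1]{BGL21}, all three are $\OP(1)$. For $L_{\mathrm s}$ and $L$ this is assumed outright. For $B$, the assumption is that $p\,g(z)/K_q(z,z)$ is bounded on $\cD$. This suffices, because $F$ is Lipschitz and $\tg/q\le 1/\int_{\cD}q$ at some point of $\cD$.

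\subsection{Reduced fluctuations from a dimension count}
\label{s:fluctuations}

\begin{proposition}
\label{p:count}
Let $\mu$ be any probability measure on $\mathcal X\subset Q$, let $w\in L^2(\mu)$, and let $A\sim\mathrm{DPP}(w\Pi,\mu)$. If $f$ is a vector-valued function on $\mathcal X$ with Lipschitz constant $M$, then
\[
\var A(f)\le b_pM^2.
\]
\end{proposition}

\begin{proof}
By \eqref{e:sym}, $\var A(f)\le M^2\sum_{j=1}^d\var A(x_j)$, where $x_j$ is the $j$-th coordinate function. Fix $j$, let $V=w\Pi$, and let
\[
W=\mathrm{span}\{wx^\alpha:\ \alpha\in\Lambda,\ \alpha+e_j\in\Lambda\}\subset V.
\]
On each line parallel to $e_j$, only the last point of $\Lambda$ has been left out, so $W$ has codimension at most $m^{d-1}$ in $V$. Complete an orthonormal basis of $W$ to an orthonormal basis $(u_k)$ of $V$, and apply \eqref{e:dist} to $x_j$. The terms with $u_k\in W$ vanish, since $x_jW\subset V$. Each remaining term is at most $\|x_ju_k\|_{L^2(\mu)}^2\le1$. Thus $\var A(x_j)\le m^{d-1}$.
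\end{proof}

\begin{theorem}
\label{t:main}
Almost surely, for every $p\le N$,
\[
\var[\xas|\D]\le\frac{b_pL_{\mathrm s}^2}{p^2},\qquad
\var[\xad|\D]\le\frac{\big(L\sqrt{b_p}+B\delta\big)^2}{p^2}.
\]
In particular, under the assumptions of Section~\ref{s:regularity},
\[
\var[\xas|\D]=\OP\big(p^{-(1+1/d)}\big),\qquad \var[\xad|\D]=\OP\big(p^{-(1+1/d)}+\delta^2/p^2\big).
\]
\end{theorem}

\begin{proof}
Condition on $\D$. Since $\xas=A(F_{\mathrm s})/p$, the first bound is Proposition~\ref{p:count} with $\mu=q(x)\dd x$ and weight $1$.

For the second, note that $g(z)=F(z)K(z,z)/p$ on $\D$. Therefore
\[
p\,\xad=A(F)+A(R),\qquad R(z)=F(z)\,\frac{K(z,z)-\tK(z,z)}{\tK(z,z)}.
\]
By \eqref{e:spectral} and the Cauchy--Schwarz inequality,
\[
\|R(z)\|^2\tK(z,z)\le B^2\,\frac{\big(\sum_k(\lambda_k-1)v_k(z)^2\big)^2}{\sum_kv_k(z)^2}\le B^2\sum_k(\lambda_k-1)^2v_k(z)^2 .
\]
Integrating against $\hg$ and using \eqref{e:crude}, we get $\var A(R)\le B^2\delta^2$. Hence
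\begin{equation}
\label{e:split}
p\sqrt{\var[\xad|\D]}\le\sqrt{\var A(F)}+B\delta .
\end{equation}
Proposition~\ref{p:count} with $\mu=\hg$ gives $\var A(F)\le b_pL^2$.
\end{proof}

The statement on $\xas$ is \cite[Proposition 4]{BGL21}. The analysis of $\xad$ in \cite[Appendix S3.2]{BGL21} starts from an entrywise approximation $K-\tK=\OP(N^{-\tau})$, and reaches the rate $p^{-(1+1/d)}$ with the remainder $\OP(N^{-1/2}+N^{-2\tau})$. From the same input, \eqref{e:delta} and Theorem~\ref{t:main} give the smaller remainder $\OP(p^{-2}N^{-2\tau})$. In fact, the rate $p^{-(1+1/d)}$ only requires $\delta^2=\OP(p^{1-1/d})$.

\subsection{The size of the saturation error}
\label{s:saturation}
The error $\delta$ has two sources, the sampling of the data and the estimation of their density. Accordingly, set
\[
\kappa^2=\int_{\cD}\Big(\frac{q(z)K_q(z,z)}{p}\Big)^2\frac{\mathrm dz}{\gamma(z)},\qquad
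\varepsilon^2=\frac1N\sum_{i=1}^N\Big(\frac{\gamma(z_i)}{\tg(z_i)}-1\Big)^2 .
\]
The number $\kappa$ is deterministic and depends on $N$ only through $p$. It is finite if $q$ is bounded on $\cD$, though it may grow with $p$. The relative error $\varepsilon$ depends on the bandwidth and on the smoothness of $\gamma$. We keep it as a parameter, as \cite{TGBG26} does with its uniform analogue.

\begin{proposition}
\label{p:delta}
Assume that $q$ vanishes outside $\cD$. For every $t>0$, with probability at least $1-2/t^2$, we have $\delta\le t\,p\,\kappa\,(N^{-1/2}+\varepsilon)$. Consequently, under the assumptions of Section~\ref{s:regularity},
\[
\var[\xad|\D]=\OP\Big(p^{-(1+1/d)}+\kappa^2\big(N^{-1}+\varepsilon^2\big)\Big).
\]
\end{proposition}

\begin{proof}
The $\lambda_k$ are the eigenvalues of the Gram matrix $G$ of $w\phi_1,\dots,w\phi_p$ in $L^2(\hg)$, so $\delta=\|G-I\|_{\mathrm F}$ in Frobenius norm. With $\Phi=(\phi_1,\dots,\phi_p)^\top$,
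\[
G=\frac1N\sum_{i=1}^N\frac{\gamma(z_i)}{\tg(z_i)}\,Y_i,\qquad Y_i=\frac{q(z_i)}{\gamma(z_i)}\,\Phi(z_i)\Phi(z_i)^\top .
\]
The $Y_i$ are i.i.d., with $\E Y_i=\int_{\cD}\Phi\Phi^\top q=I$ and $\E\|Y_i\|_{\mathrm F}^2=p^2\kappa^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\delta\le\Big\|\frac1N\sum_iY_i-I\Big\|_{\mathrm F}+\varepsilon\,\Big(\frac1N\sum_i\|Y_i\|_{\mathrm F}^2\Big)^{1/2}.
\]
The first term has second moment at most $p^2\kappa^2/N$, and the factor multiplying $\varepsilon$ has second moment $p^2\kappa^2$. Apply Markov's inequality to each.
\end{proof}

With the rate $\varepsilon=\OP(N^{-1/2})$ that \cite{BGL21} takes for the density estimate, the remainder is $\OP(\kappa^2/N)$.

\paragraph{On the support of $q$.}
In \cite{BGL21}, $q$ lives on the whole cube while $\cD$ stays away from its boundary. The entrywise approximation quoted above cannot hold in that situation. Indeed, if $q$ is bounded on $\cD$ and $\varepsilon\to0$ in probability, then $G_{11}\to\int_{\cD}q<1$, so $\delta\ge|G_{11}-1|$ does not tend to $0$. This does not affect $\xas$.

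For $\xad$, the remedy is to analyze the same estimator with $q_{\cD}=q\mathbf 1_{\cD}/\int_{\cD}q$ in place of $q$. The space $w\Pi\subset L^2(\hg)$ is unchanged, hence so are $\tK$ and $\xad$, and Proposition~\ref{p:delta} applies. The regularity assumption then bears on the function $F$ built from $q_{\cD}$. Appendix~\ref{a:convex} shows that the assumption can be left on the original $q$ when $\cD$ is convex, $\log q$ is Lipschitz and $k$ has compact support. For a general support, with the assumption left on the original $q$, we claim only what Theorem~\ref{t:main} states.

\section{Discussion}
\label{s:discussion}
The gain $p^{-1/d}$ over uniform minibatches is the surface-to-volume ratio of the set of exponents $\Lambda$. It does not depend on the reference measure, which is why the product structure, the Nevai class and the comparison with a continuous process could all be dropped from the proof.

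The measure matters only through the weights that remove the bias. For $\xad$, their effect is summarized by $L$, $B$ and $\delta$. The proof only uses the values of $F$ on $\D$, and the $\lambda_k$ are computed when $\tK$ is built, so the bound can be evaluated on a given dataset. It would be interesting to know for which nonconvex supports the regularity of the weights follows from that of $g$, $q$ and $\gamma$ alone.

\appendix
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Appendix}

\section{A convex support inside the cube}
\label{a:convex}
This appendix is not used in the proofs above. It treats $\xad$ when $q$ lives on all of $Q$, and $F$ and $B$ are built from that $q$, as in \cite{BGL21}. Write $\delta_{\cD}$ for the error \eqref{e:delta} computed with $q_{\cD}$; it is controlled by Proposition~\ref{p:delta}. The proof compares Christoffel functions through homotheties, a known technique; see for instance \cite[Section 3]{DiPr16}.

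\begin{proposition}
Assume that $\cD$ is convex, that $\log q$ is Lipschitz on $Q$, that $k$ vanishes outside the unit ball, and that $h<\dist(\cD,\partial Q)$. If $F$ is $L$-Lipschitz on $Q$, then
\[
\var[\xad|\D]\le C\Big(\frac{L^2}{p^{1+1/d}}+\frac{L^2h^2}{p}+\frac{B^2\delta_{\cD}^2}{p^2}\Big),
\]
where $C$ depends only on $d$ and $q$.
\end{proposition}

\begin{proof}
For $E\in\{\cD,Q\}$, let $\chi_E(y)=\min\{\int_EP^2q:\ P\in\Pi,\ P(y)=1\}$. By the Cauchy--Schwarz inequality, $1/\chi_E$ is the sum of the squares of an orthonormal basis of $\Pi$ in $L^2(q\mathbf 1_E)$. So $\chi_E$ is smooth and positive, and replacing $q$ by $q_{\cD}$ replaces $F$ on $\cD$ by $rF$, where $r=\chi_{\cD}/\chi_Q\in(0,1]$. Inequality \eqref{e:split} for $q_{\cD}$ gives
\begin{equation}
\label{e:splitD}
p\sqrt{\var[\xad|\D]}\le\sqrt{\var A(rF)}+B\delta_{\cD}.
\end{equation}

We first bound $\nabla r$. Let $y$ be interior to $E$, let $\rho=\dist(y,\partial E)$, and let $v$ be a unit vector. For $0<t<1$, the homothety $T(x)=(1-t)x+t(y+\rho v)$ maps $E$ into itself and $y$ to $y+t\rho v$. Moreover $q\le e^{at}\,q\circ T$ on $E$, where $a$ is $2\sqrt d$ times the Lipschitz constant of $\log q$. Since $\Lambda$ is downward closed, $P\circ T\in\Pi$ for every $P\in\Pi$. Taking $P$ to be the minimizer at $T(y)$, we find
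\[
\chi_E(y)\le\int_E(P\circ T)^2q\le e^{at}(1-t)^{-d}\,\chi_E(y+t\rho v).
\]
Letting $t\to0$ for each $v$ gives $\|\nabla\log\chi_E(y)\|\le(a+d)/\rho$. Therefore, in the interior of $\cD$,
\[
\|\nabla r(y)\|\le \frac{2(a+d)}{\dist(y,\partial\cD)}.
\]

Next, $\tg$ and hence $F$ vanish at distance more than $h$ from $\cD$. Moving from $y\in\cD$ to a nearest boundary point, and then along an outer normal, shows that $\|F(y)\|\le L(\dist(y,\partial\cD)+h)$. Let $F_2(y)$ be the projection of $F(y)$ onto the centered ball of radius $Lh$, and let $F_1=F-F_2$. Then $F_1$ is $2L$-Lipschitz, and $\|F_1(y)\|\le L\dist(y,\partial\cD)$ on $\cD$. By the product rule along segments and continuity, $rF_1$ is $2(1+a+d)L$-Lipschitz on $\cD$. Proposition~\ref{p:count} for $rF_1$ and \eqref{e:crude} for $rF_2$ now give
\[
\sqrt{\var A(rF)}\le2(1+a+d)L\sqrt{b_p}+Lh\sqrt p ,
\]
and we conclude by \eqref{e:splitD}.
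\end{proof}

\end{document}
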